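\documentclass[a4paper,12pt]{article}

\usepackage[utf8]{inputenc}
\usepackage{enumitem,fullpage,amsmath,amssymb,amsthm,cite}
\usepackage[hidelinks]{hyperref}

\theoremstyle{definition}
\newtheorem{dfn}{Definition}[section]
\newtheorem{exm}[dfn]{Example}
\theoremstyle{plain}
\newtheorem{lem}[dfn]{Lemma}
\newtheorem{thm}[dfn]{Theorem}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Lag}{\mathcal{L}}
\newcommand{\Nor}{\mathcal{N}}
\newcommand{\Tng}{\mathcal{T}}
\newcommand{\Ran}{\mathcal{R}}
\newcommand{\Sol}{\mathcal{S}}
\newcommand{\Tlin}{\mathcal{T}_{\mathrm{lin}}}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\cl}{cl}

\title{On the Solvability of Perturbed KKT Systems and Multiplier Subproblems in Banach Spaces}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

{\small
\textbf{Abstract.}
The second-order sufficient condition and the strict Robinson condition give an upper Lipschitz estimate for the solutions of a perturbed KKT system. We ask whether they also guarantee that solutions exist, up to an error of higher order. We prove that this holds for all variational problems with a given derivative $A$ of the Lagrange function if and only if $A$ is symmetric, pseudomonotone, or negative semidefinite. The same criterion decides whether the augmented Lagrangian subproblems can be solved as accurately as the local convergence theory of Kanzow and Steck requires. The main step is to show that a linear variational inequality in a Hilbert space is approximately solvable for all bounded closed convex sets and all right-hand sides only if its operator is symmetric or pseudomonotone. Finally, we construct a strongly copositive linear complementarity problem in $L^2(0,1)$ which is unsolvable for an open and dense set of right-hand sides.
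\par\medskip
\textbf{Keywords.}
Variational inequality, perturbed KKT system, second-order sufficient condition, pseudomonotone operator, augmented Lagrangian method, copositivity.
\par\medskip
\textbf{AMS subject classifications.}
47J20, 49J40, 49K40, 65K15, 90C33.
\par}

\section{Introduction}

Let $X$ be a real Banach space, $H$ a real Hilbert space, and $K\subseteq H$ a nonempty closed convex set. Given a $C^1$ mapping $F:X\to X^*$ and a $C^2$ mapping $g:X\to H$, we consider the variational inequality (VI)
\[
    x\in M:=g^{-1}(K),\qquad \langle F(x),d\rangle\ge 0\quad\forall d\in\Tng_M(x).
\]
Its Lagrange function is $\Lag(x,\lambda):=F(x)+g'(x)^*\lambda$, and its KKT system is the case $p=0$ of
\begin{equation}\label{Eq:Pert}
    \Lag(x,\lambda)=\alpha,\qquad \lambda\in\Nor_K(g(x)-\beta),
    \qquad p=(\alpha,\beta)\in X^*\times H.
\end{equation}
Kanzow and Steck \cite{KS} study KKT points $(\bar x,\bar\lambda)$ which satisfy a second-order sufficient condition (SOSC) and the strict Robinson condition (SRC). Near such a point, every solution of \eqref{Eq:Pert} lies within $O(\|p\|)$ of $(\bar x,\bar\lambda)$. They show that this estimate is equivalent to an error bound, and they deduce a linear rate for the augmented Lagrangian method (ALM). As they point out, the estimate does not assert that \eqref{Eq:Pert} has a solution. Similarly, their rate theorem presupposes that the subproblems are solved up to an error which is of higher order than the current KKT residual.

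We ask whether SOSC and SRC provide these solutions, at least up to errors of higher order. There are two classical tools for this purpose. Ekeland's principle \cite{Ekeland} needs a potential but no compactness, and the existence theorem of Brezis \cite{Brezis} needs pseudomonotonicity but no potential. One might expect a common generalization which covers, for instance, gradient mappings with a compact perturbation.

Our main result, Theorem~\ref{Thm:Main}, shows that there is none. Fix the operator $A=D_x\Lag(\bar x,\bar\lambda)$. Then the answer is positive for all problems with this operator if and only if $A$ is symmetric, pseudomonotone, or negative semidefinite. The last case is degenerate, since it forces the critical cone to be $\{0\}$. For every other $A$, there is a linear problem satisfying SOSC and SRC for which \eqref{Eq:Pert} is unsolvable on an open cone of perturbations. This can happen even if $A$ is an arbitrarily small rank-one perturbation of a symmetric operator. We obtain the same classification for the ALM subproblems, and we show that the failure also occurs for the constraint $x\ge0$ in $L^2(0,1)$.

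In finite dimensions, a complementarity problem with a strongly copositive operator is always solvable \cite{CPS,Karamardian}. Upper Lipschitz stability together with solvability is characterized for a large class of conic programs in \cite{DSZ}, and the existence of ALM iterates is part of the local theory in \cite{FS,IKS}. In infinite dimensions, the closest results we know are the following two. Wachsmuth \cite{Wachsmuth} gives a minimization problem satisfying SOSC whose linear perturbations have no local minimizers, although they still have KKT points. Ernst and Th\'era \cite{ET} prove that a linear VI in a Hilbert space is exactly solvable for all bounded closed convex sets and right-hand sides if and only if the operator is pseudomonotone. Both phenomena occur for symmetric operators, where approximate solutions always exist. Theorem~\ref{Thm:Bounded} is the counterpart of the Ernst--Th\'era theorem for approximate solvability.

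Section~\ref{Sec:Prelims} collects consequences of SOSC and SRC, one of which is that $X$ must be isomorphic to a Hilbert space. The sufficiency of our criterion is proved in Section~\ref{Sec:Suff} and its necessity in Section~\ref{Sec:Nec}. Section~\ref{Sec:ALM} treats the ALM subproblems, Section~\ref{Sec:L2} deals with pointwise constraints, and Section~\ref{Sec:Final} lists some open questions.

\textbf{Notation:} We write $\langle\cdot,\cdot\rangle$ for duality pairings and $(\cdot,\cdot)$ for scalar products. The symbols $\Tng_C$, $\Nor_C$, and $P_C$ stand for the tangent cone, the normal cone (empty outside $C$), and the projection, and $K^\circ$ is the polar of a cone $K$. All linear operators are bounded. For a linear operator $A$ and a closed convex set $C$ in a Hilbert space, we put
\[
    \Ran(A,C):=\{Ax+\nu: x\in C,\ \nu\in\Nor_C(x)\}.
\]
This is the set of right-hand sides for which the linear VI on $C$ has a solution.

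\section{Preliminaries}\label{Sec:Prelims}

\subsection{Regular KKT Points}

For a KKT point $(\bar x,\bar\lambda)$, we use the abbreviations
\[
    A:=D_x\Lag(\bar x,\bar\lambda),\qquad G:=g'(\bar x),\qquad
    \bar y:=g(\bar x),\qquad f:=F(\bar x)=-G^*\bar\lambda,
\]
as well as $\Tlin:=\{d\in X: Gd\in\Tng_K(\bar y)\}$ and $K_0:=\{y\in K:(\bar\lambda,y-\bar y)=0\}$. The two conditions below are those used in \cite{KS}.

\begin{dfn}
    We call a KKT point \emph{regular} if it satisfies both of the following.
    \begin{enumerate}[leftmargin=4.5em]
        \item[(SOSC)] There are $\eta,c>0$ such that $\langle Ad,d\rangle\ge c\|d\|^2$ for all $d$ in the extended critical cone $C_\eta:=\{d\in\Tlin:\langle f,d\rangle\le\eta\|d\|\}$.
        \item[(SRC)] $0\in\operatorname{int}(\bar y+GX-K_0)$.
    \end{enumerate}
\end{dfn}

\begin{thm}[{\cite[Thms.~3.1 and 3.2]{KS}}]\label{Thm:KS}
    For every regular KKT point there are a neighborhood $U$ of $\bar x$ and $L>0$ such that, for small $p$, each solution $(x,\lambda)\in U\times H$ of \eqref{Eq:Pert} satisfies $\|x-\bar x\|+\|\lambda-\bar\lambda\|\le L\|p\|$.
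\end{thm}

\noindent
Let $\Sol_U$ be the set of all $p$ for which \eqref{Eq:Pert} has a solution in $U\times H$. Since $0\in\Sol_U$, we always have $\dist(p,\Sol_U)\le\|p\|$. The property we study is the following improvement of this trivial bound.

\begin{dfn}
    The system \eqref{Eq:Pert} is \emph{solvable to first order} at $(\bar x,\bar\lambda)$ if, for every neighborhood $U$ of $\bar x$, we have $\dist(p,\Sol_U)=o(\|p\|)$ as $p\to0$.
\end{dfn}

\subsection{Consequences of Regularity}

Let $(\bar x,\bar\lambda)$ be regular. By SRC and the generalized open mapping theorem \cite[Thm.~2.70]{BS}, there is a $\kappa\ge1$ such that $\{\bar y+Gd-y:\|d\|\le1,\ y\in K_0\}$ contains the closed ball of radius $1/\kappa$ around zero. After scaling, we can select for every $v\in H$ a point $Q(v)\in X$ with
\begin{equation}\label{Eq:Q}
    \|Q(v)\|\le\kappa\|v\|,\qquad GQ(v)-v\in\kappa\|v\|\,(K_0-\bar y).
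\end{equation}
In particular, $GQ(v)-v$ lies in the convex cone $\Tng_K(\bar y)\cap\bar\lambda^\perp$, and $\bar y+GQ(v)-v\in K_0$ whenever $\kappa\|v\|\le1$.

We also need two estimates which follow from SOSC. The first is
\begin{equation}\label{Eq:Growth}
    \langle f+Ad,d\rangle\ge c\|d\|^2\qquad
    \text{for all }d\in\Tlin\text{ with }\|d\|\le r_0:=\eta/(\|A\|+c).
\end{equation}
For $d\in C_\eta$, this holds because $\langle f,d\rangle\ge0$ on $\Tlin$. For the remaining $d$, we have $\langle f,d\rangle\ge\eta\|d\|\ge(\|A\|+c)\|d\|^2$. Secondly, there is a $c_1>0$ such that
\begin{equation}\label{Eq:Near}
    \langle Ad,d\rangle\ge\frac c2\|d\|^2-c_1\|d-d'\|^2\qquad
    \text{for all }d\in X,\ d'\in C_\eta.
\end{equation}
Indeed, the function $d\mapsto\langle Ad,d\rangle-c\|d\|^2$ is nonnegative at $d'$, and its values at $d$ and $d'$ differ by at most $(\|A\|+c)\|d-d'\|(2\|d\|+\|d-d'\|)$. Young's inequality then gives \eqref{Eq:Near}.

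\begin{lem}\label{Lem:Hilbert}
    If a regular KKT point exists, then $X$ is isomorphic to a Hilbert space.
\end{lem}
\begin{proof}
    For $d\in X$, put $d':=d+Q(-Gd)$. Then $Gd'\in\Tng_K(\bar y)\cap\bar\lambda^\perp$, and therefore $d'\in C_\eta$. By \eqref{Eq:Q} and \eqref{Eq:Near}, the continuous quadratic form $\langle Ad,d\rangle+c_1\kappa^2\|Gd\|^2$ is at least $\frac c2\|d\|^2$. Its square root is an equivalent Hilbert norm.
\end{proof}

\noindent
Conclusions of this type are known for Legendre forms on reflexive spaces \cite{Harder} and for strongly convex functions with Lipschitz derivative \cite{BW}. Regularity and solvability to first order are invariant under equivalent renorming. Hence, \emph{we assume from now on that $X$ is a Hilbert space}, and we identify $X^*$ with $X$.

\section{Sufficient Conditions for Solvability}\label{Sec:Suff}

We call a linear operator $A$ on $X$ \emph{pseudomonotone} if $d\mapsto(Ad,d)$ is weakly sequentially lower semicontinuous; for linear operators, this agrees with the notion of Brezis. We call $A$ \emph{negative semidefinite} if $(Ad,d)\le0$ for all $d$. Neither term includes symmetry. The next lemma is classical.

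\begin{lem}\label{Lem:Dense}
    If $A$ is symmetric or pseudomonotone, then $\Ran(A,C)$ is dense in $X$ for every nonempty bounded closed convex set $C$.
\end{lem}
\begin{proof}
    A VI with a bounded pseudomonotone operator has a solution on every nonempty weakly compact convex set, see \cite{Brezis} or \cite[Cor.~4.2]{KSQVI}. Thus $\Ran(A,C)=X$ if $A$ is pseudomonotone. If $A$ is symmetric, let $\alpha\in X$ and $\varepsilon>0$. Ekeland's principle yields an $x\in C$ which minimizes $y\mapsto\frac12(Ay,y)-(\alpha,y)+\varepsilon\|y-x\|$ over $C$. The optimality condition reads $\dist(\alpha,Ax+\Nor_C(x))\le\varepsilon$.
\end{proof}

\begin{thm}\label{Thm:Suff}
    Let $(\bar x,\bar\lambda)$ be regular. If $A$ is symmetric, pseudomonotone, or negative semidefinite, then \eqref{Eq:Pert} is solvable to first order.
\end{thm}
\begin{proof}
    The linearized problem with data $d\mapsto f+Ad$ and $d\mapsto\bar y+Gd$ has the regular KKT point $(0,\bar\lambda)$. Fix $r\in(0,r_0/2)$ such that the closed ball $B_r$ around zero lies in the neighborhood which Theorem~\ref{Thm:KS} provides for this problem. Let $p=(\alpha,\beta)\ne0$ be small, and let $M_\beta:=\{d:\bar y+Gd-\beta\in K\}$. By \eqref{Eq:Q},
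    \begin{equation}\label{Eq:Shift}
        Q(\beta)\in M_\beta\cap B_r,\qquad d+Q(-\beta)\in\Tlin\quad\forall d\in M_\beta.
    \end{equation}
    We claim that there are $\alpha'$ and $d$ with
    \begin{equation}\label{Eq:LinVI}
        \|\alpha'-\alpha\|\le\|p\|^2,\qquad \|d\|<r,\qquad \alpha'\in f+Ad+\Nor_{M_\beta}(d).
    \end{equation}
    Suppose first that $A$ is symmetric or pseudomonotone. By Lemma~\ref{Lem:Dense}, there are $\alpha'$ and $d$ with $\|\alpha'-\alpha\|\le\|p\|^2$ and $\alpha'\in f+Ad+\Nor_{M_\beta\cap B_r}(d)$. If $\|d\|=r$, then \eqref{Eq:Shift} and \eqref{Eq:Growth}, applied to $d+Q(-\beta)$, give
    \[
        0\ge(f+Ad-\alpha',d-Q(\beta))\ge cr^2-O(\|p\|).
    \]
    This is false for small $p$. Hence the ball constraint is inactive, and \eqref{Eq:LinVI} holds.

    Suppose now that $A$ is negative semidefinite. Then $C_\eta=\{0\}$ by SOSC. Since $Q(\beta)+Q(-\beta)\in C_\eta$, we have $Q(-\beta)=-Q(\beta)$. It follows from \eqref{Eq:Shift} that $(f,d-Q(\beta))\ge\eta\|d-Q(\beta)\|$ for all $d\in M_\beta$. Thus \eqref{Eq:LinVI} holds with $d=Q(\beta)$ and $\alpha'=\alpha$ as soon as $\|AQ(\beta)-\alpha\|\le\eta$. This proves the claim.

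    For small $\beta$, we have $0\in\operatorname{int}(\bar y-\beta+GX-K)$. The chain rule of convex analysis \cite[Ch.~16]{BC} therefore turns \eqref{Eq:LinVI} into
    \begin{equation}\label{Eq:LinKKT}
        Ad+G^*(\lambda-\bar\lambda)=\alpha',\qquad \lambda\in\Nor_K(\bar y+Gd-\beta)
    \end{equation}
    for some $\lambda\in H$. Theorem~\ref{Thm:KS} shows that $\|d\|+\|\lambda-\bar\lambda\|=O(\|p\|)$. By Taylor expansion of $\Lag$ and $g$, the pair $(\bar x+d,\lambda)$ solves \eqref{Eq:Pert} for a perturbation of the form $p+o(\|p\|)$.
\end{proof}

\section{Necessity of the Conditions}\label{Sec:Nec}

We first construct a single nonlinear VI without approximate solutions whose operator is a gradient plus a linear map of rank one. We then reproduce it inside every linear operator not covered by Lemma~\ref{Lem:Dense}, using the curvature of the feasible set to supply the gradient.

\subsection{A Gradient Field with a Rank-One Perturbation}

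The construction uses a family of functions $\Phi(s,\cdot)$ on a ball, where $s\in[-3,2]$. For $s=-3$, there is exactly one critical point. It continues to an isolated curve of critical points along which $s$ eventually oscillates between $-1$ and $1$. The curve never reaches $s=2$, and in infinite dimensions it need not accumulate anywhere. Guiding a vector field along a path in a tube is a familiar device in fixed point theory \cite{HPV}, and Lipschitz maps without approximate fixed points go back to \cite{BenS,LinS}. The additional difficulty here is to keep all components but one in gradient form.

Let $Y:=L^2((-1,1);\mathbb C)$ with the real scalar product $\frac12\operatorname{Re}\int y\overline{y'}$, and let $U_t$ be multiplication by $\omega\mapsto e^{it\omega}$. These isometries form a group which is smooth in the operator norm. The curve $\gamma(t):=U_t1$ lies on the unit sphere and satisfies
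\begin{equation}\label{Eq:Helix}
    \|\gamma'(0)\|^2=\frac13,\qquad
    \|\gamma(t)-\gamma(t')\|^2=2-2\,\frac{\sin(t-t')}{t-t'}\quad(t\ne t').
\end{equation}
Put $W:=\gamma'(0)^\perp$ and define $\Gamma:\R\times W\to Y$ by $\Gamma(t,n):=U_t(1+n)$.

\begin{lem}\label{Lem:Tube}
    There is an $a\in(0,1/2)$ such that $\Gamma$ maps $\{(t,n):\|n\|<2a\}$ diffeomorphically onto an open set $\mathcal O\subseteq Y$, the first and second derivatives of $\Gamma$ and $\Gamma^{-1}$ are bounded on these sets, and $\Gamma(\{\|n\|\le a\})$ is closed in $Y$.
\end{lem}
\begin{proof}
    The derivative $\Gamma'(0,0)(t,n)=t\gamma'(0)+n$ is an isomorphism. Hence, for some $\tau\in(0,1)$, the map $\Gamma$ is a diffeomorphism from $\{|t|<\tau,\ \|n\|<\tau\}$ onto an open set, with the required bounds. By \eqref{Eq:Helix}, we can choose $a\in(0,\tau/2)$ such that $\|\gamma(t)-\gamma(t')\|<4a$ implies $|t-t'|<\tau$.

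    If $\Gamma(t,n)=\Gamma(t',n')$ with $\|n\|,\|n'\|<2a$, it follows that $|t-t'|<\tau$. Applying $U_{-t'}$ gives $\Gamma(t-t',n)=\Gamma(0,n')$, so $(t,n)=(t',n')$. The identity $\Gamma(t+t',n)=U_{t'}\Gamma(t,n)$ also transfers local invertibility and the bounds to all $t$.

    Finally, let $\Gamma(t_k,n_k)\to y$ with $\|n_k\|\le a$. Then $\|\gamma(t_k)-\gamma(t_l)\|<4a$ for large $k,l$, so $\{t_k\}$ has a convergent subsequence. Along this subsequence, $n_k=U_{-t_k}\Gamma(t_k,n_k)-1$ converges as well. Thus $y\in\Gamma(\{\|n\|\le a\})$.
\end{proof}

\noindent
Let $B\subseteq Y$ be the closed ball of radius $2$ around zero.

\begin{lem}\label{Lem:Family}
    There are $\delta_0>0$ and $C^2$ functions $\Phi:\R\times Y\to\R$ and $h:\R\times Y\to[-1,1]$, bounded on $[-3,2]\times B$ together with their first and second derivatives, with the following property. If $(s,y)\in[-3,2]\times B$ and $\dist(0,\nabla_y\Phi(s,y)+\Nor_B(y))\le\delta_0$, then
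    \begin{equation}\label{Eq:Alt}
        \text{either}\quad h(s,y)=-1\text{ and }s<2,\qquad
        \text{or}\quad h(s,y)=1\text{ and }s>-3.
    \end{equation}
\end{lem}
\begin{proof}
    Let $\chi:\R\to[0,1]$ be smooth with $\chi=1$ on $(-\infty,1/4]$ and $\chi=0$ on $[1,\infty)$. Define the $C^2$ function $\zeta$ by $\zeta(t):=t$ for $t\le0$ and $\zeta(t):=\sin t$ for $t\ge0$, and set
    \[
        \psi(s,t):=\int_0^t\chi(-\tau-4)\,\bigl(\zeta(\tau)-s\bigr)\bigl(1+2s\zeta(\tau)\bigr)\,d\tau.
    \]
    The integrand vanishes for $\tau\le-5$ and equals $(1-2s^2)\sin\tau-s\cos2\tau$ for $\tau\ge0$. Thus $\psi(s,\cdot)$ is constant on $(-\infty,-5]$ and periodic on $[0,\infty)$. In particular, $\psi$ and its first two derivatives are bounded on $[-3,2]\times\R$. For $y=\Gamma(t,n)\in\mathcal O$, put
    \[
        \Phi_1(s,y):=\chi\Bigl(\frac{\|n\|^2}{a^2}\Bigr)\Bigl[\psi(s,t)+\frac12\|n\|^2\Bigr],\qquad
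        \ell(s,y):=\sqrt{(\zeta(t)-s)^2+\|n\|^2}.
    \]
    For $y\notin\mathcal O$, put $\Phi_1:=0$ and $\ell:=\infty$. With $\chi(\infty):=0$ and a constant $\ell_0\in(0,a/2)$ to be fixed below, define
    \begin{align*}
        \Phi(s,y)&:=\chi(s+3)\,\tfrac12\|y-\gamma(s)\|^2+\bigl(1-\chi(s+3)\bigr)\Phi_1(s,y),\\
        h(s,y)&:=1-2\chi\bigl(\ell(s,y)^2/\ell_0^2\bigr).
    \end{align*}
    Both $\Phi_1$ and $h-1$ vanish for $y$ outside the closed set $\Gamma(\{\|n\|\le a\})$. The smoothness and boundedness assertions therefore follow from Lemma~\ref{Lem:Tube}.

    We next show that, for suitable $\ell_0$ and $c_0>0$,
    \begin{equation}\label{Eq:Isolated}
        \|\nabla_y\Phi(s,y)\|\ge c_0\,\ell(s,y)\qquad
        \text{whenever }s\in[-3,2]\text{ and }\ell(s,y)\le\ell_0.
    \end{equation}
    Write $y=\Gamma(t,n)$, $u:=\zeta(t)-s$, and $v:=\Gamma'(t,n)(u,n)$. Then $|u|<1$ and hence $t>-4$. Since also $\|n\|<a/2$, both cutoff factors in $\Phi_1$ and $\partial_t\psi$ equal one. Using $2s(s+u)\ge-u^2/2$, we obtain
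    \[
        (\nabla_y\Phi_1(s,y),v)=u\,\partial_t\psi(s,t)+\|n\|^2
        =u^2\bigl(1+2s(s+u)\bigr)+\|n\|^2\ge\ell^2/2.
    \]
    The other term of $\Phi$ is present only if $s<-2$. In that case $\zeta(t)<-1$, so $\zeta(t)=t$ and $u=t-s$. Applying $U_{-s}$ and expanding $\Gamma$ at the origin yields
    \[
        (y-\gamma(s),v)=\bigl(\Gamma(u,n)-1,\ \Gamma'(u,n)(u,n)\bigr)=u^2/3+\|n\|^2+O(\ell^3).
    \]
    We fix $\ell_0$ so small that this is at least $\ell^2/4$. Then $(\nabla_y\Phi(s,y),v)\ge\ell^2/4$ in all cases. As $\|v\|$ is at most a constant times $\ell$, this proves \eqref{Eq:Isolated}.

    Choose $\delta_0\in(0,c_0\ell_0/2]$ such that $\|y-\gamma(-3)\|\le\delta_0$ implies $\ell(-3,y)\le\ell_0$. This is possible because $\ell(-3,\cdot)$ is continuous on $\mathcal O$ and vanishes at $\gamma(-3)$. Now let $(s,y)$ be as in the statement.

    If $\ell(s,y)\le\ell_0$, then $s\le1+\ell_0<2$ and $\|y\|\le1+\ell_0<2$. Hence $\Nor_B(y)=\{0\}$, and \eqref{Eq:Isolated} gives $\ell(s,y)\le\ell_0/2$. Thus $h(s,y)=-1$.

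    If $\ell(s,y)>\ell_0$, then $h(s,y)=1$. Assume that $s=-3$. Then $\nabla_y\Phi(s,y)=y-\gamma(-3)$, and $(\nu,y-\gamma(-3))\ge0$ for all $\nu\in\Nor_B(y)$. It follows that $\|y-\gamma(-3)\|\le\delta_0$, which contradicts $\ell(s,y)>\ell_0$.
\end{proof}

\noindent
We now add a scalar variable $r$ which records the value of $h$ and acts as a force on $s$. Put
\[
    E:=\R\times\R\times Y,\qquad D:=[-3,2]\times[-1,1]\times B,\qquad J(s,r,y):=(r,0,0).
\]

\begin{lem}\label{Lem:Model}
    There are $\delta_1>0$ and a $C^2$ function $\Psi:E\to\R$, bounded on $D$ together with its first and second derivatives, such that
    \[
        \dist\bigl(0,\nabla\Psi(z)+Jz+\Nor_D(z)\bigr)\ge\delta_1\qquad\forall z\in D.
    \]
\end{lem}
\begin{proof}
    Let $L\ge1$ be a bound for $|\partial_s\Phi|+2|\partial_sh|+\|\nabla_yh\|$ on $[-3,2]\times B$. Define
    \[
        \Psi(s,r,y):=\frac1{4L}\Bigl[\Phi(s,y)+\frac12\bigl(r-h(s,y)\bigr)^2\Bigr],\qquad
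        \delta_1:=\frac{\min\{\delta_0,1/4\}}{4L(1+L)}.
    \]
    Then $|\partial_s\Psi|\le1/4$ on $D$. Suppose that $\|\nabla\Psi(z)+Jz+\nu\|<\delta_1$ for some $z=(s,r,y)\in D$ and $\nu=(\nu_s,\nu_r,\nu_y)\in\Nor_D(z)$, and abbreviate $h=h(s,y)$.

    Since $h\in[-1,1]$, we have $\nu_r(r-h)\ge0$. The $r$-component therefore gives $|r-h|\le4L\delta_1\le1/4$. The $y$-component now gives
    \[
        \|\nabla_y\Phi(s,y)+4L\nu_y\|\le4L\delta_1+L|r-h|\le\delta_0,
    \]
    so \eqref{Eq:Alt} holds. Finally, the $s$-component gives $|\nu_s+h|\le\delta_1+|\partial_s\Psi|+|r-h|\le3/4$. If $h=-1$, then $\nu_s>0$ and hence $s=2$. If $h=1$, then $\nu_s<0$ and hence $s=-3$. Both contradict \eqref{Eq:Alt}.
\end{proof}

\subsection{Linear Problems on Bounded Sets}

Suppose that $A$ is not pseudomonotone. Then the negative part of $(A+A^*)/2$ is not compact. By the spectral theorem, there are $a_0>0$ and an infinite-dimensional closed subspace $X_-$ with
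\begin{equation}\label{Eq:Neg}
    (Ax,x)\le-a_0\|x\|^2\qquad\forall x\in X_-.
\end{equation}
Conversely, an orthonormal sequence in such a subspace shows that $A$ is not pseudomonotone. We call two vectors $x,x'$ \emph{decoupled} if $(x,x')=(Ax,x')=(Ax',x)=0$. These are linear conditions on $x'$, so $X_-$ contains a unit vector which is decoupled from any given finite set of vectors.

\begin{thm}\label{Thm:Bounded}
    For a linear operator $A$ on a real Hilbert space $X$, the following are equivalent:
    \begin{enumerate}[label=\textnormal{(\alph*)}]
        \item $A$ is symmetric or pseudomonotone.
        \item $\Ran(A,C)$ is dense in $X$ for every nonempty bounded closed convex set $C$.
        \item $0\in\cl\Ran(A,C)$ for every nonempty bounded closed convex set $C$.
    \end{enumerate}
\end{thm}
\begin{proof}
    In view of Lemma~\ref{Lem:Dense}, it suffices to assume that (a) fails and to disprove (c). Choose $u,v\in X$ with $(Av,u)-(Au,v)=1$. Choose inductively unit vectors $n_0,n_1,\dots\in X_-$ which are decoupled from $u$, $v$, and each other. Using an orthonormal basis of $Y$, write the elements of $E$ as square-summable sequences $z=(z_k)_{k\ge1}$ with $z_1=s$ and $z_2=r$. For $\mu>0$, the operator
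    \[
        V:E\times\R\to X,\qquad
        V(z,\theta):=su+rv+\mu\sum_{k\ge1}z_kn_k+\frac{\theta\,n_0}{|(An_0,n_0)|^{1/2}},
    \]
    is an isomorphism onto a closed subspace. It satisfies
    \[
        \bigl(AV(z,\theta),V(z',\theta')\bigr)=rs'+(Sz,z')-\theta\theta',
    \]
    where the symmetric operator $S$ on $E$ is given by
    \[
        (Sz,z')=(Au,u)ss'+(Av,v)rr'+(Au,v)(sr'+rs')+\mu^2\sum_{k\ge1}(An_k,n_k)z_kz_k'.
    \]
    In other words, $V^*AV(z,\theta)=(Jz+Sz,-\theta)$.

    Let $\Psi$ be the function from Lemma~\ref{Lem:Model}. By \eqref{Eq:Neg} and the boundedness of $\Psi''$, we can fix $\mu$ so large that $\varphi(z):=\Psi(z)-\frac12(Sz,z)$ is convex on $D$. Then
    \[
        \hat C:=\Bigl\{(z,\theta)\in D\times[1,\infty):\ \varphi(z)+\tfrac12\theta^2\le1+\sup_D\varphi\Bigr\}
    \]
    and $C:=V\hat C$ are nonempty, bounded, closed, and convex.

    Let $q\in Ax+\Nor_C(x)$ with $x=V(z,\theta)$, and put $(\xi,\xi_0):=V^*q$. Then $(\xi,\xi_0)$ belongs to $(Jz+Sz,-\theta)+\Nor_{\hat C}(z,\theta)$. The inequality defining $\hat C$ is strict for $\theta=1$, so Slater's condition holds. Hence
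    \[
        \xi\in Jz+Sz+t\nabla\varphi(z)+\Nor_D(z),\qquad \xi_0=(t-1)\theta-t',
    \]
    where $t,t'\ge0$ are multipliers for this inequality and for $\theta\ge1$, respectively.

    Assume that $|\xi_0|<1$. Then $t>0$, so the inequality is active and $\theta^2\ge2$. This implies $t'=0$ and $|t-1|\le|\xi_0|$. Since $\xi-(t-1)\nabla\varphi(z)\in\nabla\Psi(z)+Jz+\Nor_D(z)$, Lemma~\ref{Lem:Model} yields
    \[
        \|\xi\|+|\xi_0|\sup_D\|\nabla\varphi\|\ge\delta_1.
    \]
    Thus $\|V^*q\|$, and with it $\|q\|$, is bounded away from zero on $\Ran(A,C)$.
\end{proof}

\noindent
For the set $C$ just constructed, the natural residual $\|x-P_C(x-Ax)\|$ is also bounded away from zero. Indeed, $y:=P_C(x-Ax)$ satisfies $(I-A)(x-y)\in Ay+\Nor_C(y)$.

\subsection{The Characterization}

We say that $A$ is \emph{strongly copositive} on a closed convex cone $K\subseteq X$ if $(Ax,x)\ge c\|x\|^2$ for some $c>0$ and all $x\in K$. In this case, the complementarity problem given by $K$ and
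\begin{equation}\label{Eq:LCP}
    H:=X,\qquad F(x):=Ax,\qquad g(x):=x
\end{equation}
has the regular KKT point $(0,0)$, because $C_\eta=K$ and $G=I$. Moreover,
\begin{equation}\label{Eq:SolLCP}
    \Sol_X=\{(\alpha,\beta):\alpha-A\beta\in\Ran(A,K)\},
\end{equation}
and $\Ran(A,K)$ is invariant under multiplication by positive scalars. We obtain such a problem by taking a cone over the set from Theorem~\ref{Thm:Bounded}. A cone over a bounded set is also used in \cite{Wachsmuth}.

\begin{lem}\label{Lem:Cone}
    Assume that $A$ is not symmetric, not pseudomonotone, and not negative semidefinite. Then there are $e\in X$ and a closed convex cone $K\subseteq X$ such that $A$ is strongly copositive on $K$ and $Ae\notin\cl\Ran(A,K)$.
\end{lem}
\begin{proof}
    Choose $u,v,e_0$ with $(Av,u)-(Au,v)=1$ and $(Ae_0,e_0)>0$, and let $n\in X_-$ be a unit vector decoupled from all three. For small $\tau>0$, a positive multiple $e$ of $e_0+\tau n$ satisfies $(Ae,e)=1$ and $(Ae,n)\ne0$. Put $Z:=(Ae)^\perp$. Adding suitable multiples of $n$ to $u$ and $v$ moves them into $Z$ without changing $(Av,u)-(Au,v)$. Hence $P_ZA|_Z$ is not symmetric. It is not pseudomonotone either, because $X_-\cap Z$ is infinite-dimensional.

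    Theorem~\ref{Thm:Bounded} provides a nonempty bounded closed convex set $C\subseteq Z$ and $\delta>0$ with
    \begin{equation}\label{Eq:Base}
        \|P_Z(Ay+\nu)\|\ge\delta\qquad\forall y\in C,\ \nu\in\Nor_C(y).
    \end{equation}
    After multiplying $C$ and $\delta$ by a small constant, we may assume that $1/2\le(Ak,k)\le2$ for all $k\in e+C$. Let $m:=\sup_{k\in e+C}\|k\|$ and $K:=\{tk:t\ge0,\ k\in e+C\}$. This convex cone is closed, since its base $e+C$ is closed, bounded, and contained in the hyperplane $(Ae,\cdot)=1$. Moreover, $(Ax,x)\ge\|x\|^2/(2m^2)$ on $K$.

    Suppose that $Ae+\xi=Ax+\nu$ with $\nu\in\Nor_K(x)$ and $\|\xi\|\le1/(2m)$. Then $(Ae+\xi,k)\ge1/2$ for all $k\in e+C$. As $\nu\in K^\circ$, this excludes $x=0$. Write $x=tk$ with $t>0$, $k=e+y$, and $y\in C$. From $(\nu,k)=0$, we obtain $t(Ak,k)\ge1/2$ and thus $t\ge1/4$. We also obtain $\nu\in\Nor_C(y)$. Since $P_ZAe=0$, it follows from \eqref{Eq:Base} that
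    \[
        \|\xi\|\ge\|P_Z\xi\|=t\,\|P_Z(Ay+\nu/t)\|\ge\delta/4.
    \]
    Therefore $\dist(Ae,\Ran(A,K))\ge\min\{1/(2m),\delta/4\}$.
\end{proof}

\noindent
We can now answer the question from the introduction.

\begin{thm}\label{Thm:Main}
    For a linear operator $A$ on $X$, the following are equivalent:
    \begin{enumerate}[label=\textnormal{(\alph*)}]
        \item $A$ is symmetric, pseudomonotone, or negative semidefinite.
        \item For all $H,F,g,K$ and every regular KKT point with $D_x\Lag(\bar x,\bar\lambda)=A$, the system \eqref{Eq:Pert} is solvable to first order.
    \end{enumerate}
    If \textnormal{(a)} fails, then there is a problem of the form \eqref{Eq:LCP}, with regular KKT point $(0,0)$, for which \eqref{Eq:Pert} has no solution in $X\times H$ for any $p$ in a nonempty open cone.
\end{thm}
\begin{proof}
    Theorem~\ref{Thm:Suff} shows that (a) implies (b). If (a) fails, take $e$ and $K$ from Lemma~\ref{Lem:Cone}. By \eqref{Eq:SolLCP}, the complement of $\cl\Sol_X$ is an open cone containing $p_0:=(Ae,0)$. Since $\dist(tp_0,\Sol_X)=t\dist(p_0,\Sol_X)>0$ for all $t>0$, assertion (b) fails.
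\end{proof}

\noindent
For instance, let $Ax:=(x_1,-x_2+\varepsilon x_3,-x_3,-x_4,\dots)$ on $\ell^2$. Then (b) holds for $\varepsilon=0$ and fails for every $\varepsilon\ne0$.

\section{The Augmented Lagrangian Subproblems}\label{Sec:ALM}

An iteration of the ALM from \cite{KS} computes an approximate zero $x^{k+1}$ of $\Lag_{\rho_k}(\cdot,w^k)$, where
\[
    \Lag_\rho(x,w):=F(x)+\rho\,g'(x)^*\Bigl[g(x)+\frac w\rho-P_K\Bigl(g(x)+\frac w\rho\Bigr)\Bigr].
\]
The result \cite[Thm.~6.4]{KS} on linear convergence and bounded penalty parameters assumes that $w^k=\lambda^k$ for large $k$ and that $\|\Lag_{\rho_k}(x^{k+1},w^k)\|=o(\sigma(x^k,\lambda^k))$, with the KKT residual
\[
    \sigma(x,\lambda):=\|\Lag(x,\lambda)\|+\|g(x)-P_K(g(x)+\lambda)\|.
\]
Near a regular KKT point, $\sigma(x,\lambda)$ is comparable to $\|x-\bar x\|+\|\lambda-\bar\lambda\|$ \cite[Sect.~3]{KS}. For fixed $\rho$, this accuracy is therefore available from all nearby iterates precisely if $\inf_x\|\Lag_\rho(x,w)\|=o(\|w-\bar\lambda\|)$. We begin with a lower bound for this infimum.

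\begin{lem}\label{Lem:Lower}
    Consider \eqref{Eq:LCP} with $A$ strongly copositive on the closed convex cone $K$, and let $Aw_0\notin\cl\Ran(A,K)$. Then there are $\delta,\bar\rho>0$ and an open cone $\mathcal W$ containing $w_0$ such that
    \begin{equation}\label{Eq:Lower}
        \|\Lag_\rho(x,w)\|\ge\frac{\delta\|w\|}{2\rho}\qquad
        \forall x\in X,\ w\in\mathcal W,\ \rho\ge\bar\rho.
    \end{equation}
\end{lem}
\begin{proof}
    Choose $\delta>0$ such that $\mathcal W:=\{w:\dist(Aw,\Ran(A,K))>\delta\|w\|\}$ contains $w_0$. For $w\in\mathcal W$ and $x\in X$, let $k:=P_K(w+\rho x)$ and $\lambda:=w+\rho x-k\in\Nor_K(k)$. Then $q:=Ak+\rho\lambda$ belongs to $\Ran(A,K)$, and
    \[
        \rho\Lag_\rho(x,w)=\rho(Ax+\lambda)=q-Aw+A\lambda.
    \]
    From $c\|k\|^2\le(Ak,k)=(q,k)$, we get $\rho\|\lambda\|\le(1+\|A\|/c)\|q\|$. From $\|q-Aw\|\ge\delta\|w\|$, we get $\|q\|\le(1+\|A\|/\delta)\|q-Aw\|$. Hence $\|A\lambda\|\le\frac12\|q-Aw\|$ whenever $\rho\ge\bar\rho:=2\|A\|(1+\|A\|/c)(1+\|A\|/\delta)$, and \eqref{Eq:Lower} follows.
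\end{proof}

\noindent
The order in \eqref{Eq:Lower} is exact, since $\Lag_\rho(-w/\rho,w)=-Aw/\rho$.

\begin{thm}\label{Thm:ALM}
    The assertions of Theorem~\ref{Thm:Main} are also equivalent to the following:
    \begin{enumerate}
        \item[\textnormal{(c)}] For all $H,F,g,K$ and every regular KKT point with $D_x\Lag(\bar x,\bar\lambda)=A$, there is a $\bar\rho>0$ such that, for each $\rho\ge\bar\rho$ and each neighborhood $U$ of $\bar x$,
        \[
            \inf_{x\in U}\|\Lag_\rho(x,w)\|=o(\|w-\bar\lambda\|)\qquad\text{as }w\to\bar\lambda.
        \]
    \end{enumerate}
\end{thm}
\begin{proof}
    If (a) fails, then so does (c) by Lemmas~\ref{Lem:Cone} and \ref{Lem:Lower}. For the converse, note that a solution $(x,\lambda)$ of \eqref{Eq:Pert} satisfies $\Lag_\rho(x,\lambda-\rho\beta)=\alpha$. Since $I-P_K$ is nonexpansive, it follows that
    \begin{equation}\label{Eq:Transfer}
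        \|\Lag_\rho(x,w)\|\le\|\alpha\|+\|g'(x)\|\,\|w-\lambda+\rho\beta\|.
    \end{equation}

    Let $A$ be symmetric or pseudomonotone. On $X\times H$, consider the VI with the same set $K$ and
    \[
        \hat F(x,v):=(F(x),\bar\lambda+\rho v),\qquad \hat g(x,v):=g(x)-v.
    \]
    It has the KKT point $((\bar x,0),\bar\lambda)$, where SRC holds because $\hat g'$ is onto. The associated operator $A\oplus\rho I$ is again symmetric or pseudomonotone.

    To verify SOSC, let $(d,v)$ lie in the extended critical cone with parameter $\eta/4$, and put $d':=d+Q(-v)$. By \eqref{Eq:Q}, we have $d'\in\Tlin$ and
    \[
        (f,d')=(f,d)+(\bar\lambda,v)\le\tfrac\eta4\,(\|d\|+\|v\|).
    \]
    If $2\kappa\|v\|\le\|d\|$, then $\|d\|+\|v\|\le4\|d'\|$, so $d'\in C_\eta$ and \eqref{Eq:Near} applies. Otherwise, $\|d\|<2\kappa\|v\|$. In both cases, $(Ad,d)\ge\frac c2\|d\|^2-c_2\|v\|^2$ with a constant $c_2$ independent of $\rho$. Thus SOSC holds for $\rho\ge c_2+1$.

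    We apply Theorem~\ref{Thm:Suff} to this VI and the perturbation $((0,\bar\lambda-w),0)$. It yields $x\in U$, $v$, $\lambda$, and $\beta_1$ such that $\lambda\in\Nor_K(g(x)-v-\beta_1)$ and such that $\Lag(x,\lambda)$, $w-\lambda+\rho v$, and $\beta_1$ are all $o(\|w-\bar\lambda\|)$. We may assume that $g'$ is bounded on $U$. Then (c) follows from \eqref{Eq:Transfer} with $\beta=v+\beta_1$.

    Finally, let $A$ be negative semidefinite. Then $Q(v_1)+Q(v_2)+Q(-v_1-v_2)\in C_\eta=\{0\}$ for all $v_1,v_2\in H$. Hence $Q$ is additive and, by \eqref{Eq:Q}, a bounded linear operator. For small $\beta$, the proof of Theorem~\ref{Thm:Suff} gives a solution of \eqref{Eq:LinKKT} with $\alpha'=0$ and $d=Q\beta$. Since $\bar y+(GQ-I)v\in K$ whenever $\kappa\|v\|\le1$, both $\lambda$ and $\bar\lambda$ are orthogonal to the range of $GQ-I$. Therefore
    \[
        \lambda-\bar\lambda=Q^*G^*(\lambda-\bar\lambda)=-Q^*AQ\beta.
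    \]
    For $\rho>\|Q^*AQ\|$, the choice $\beta:=(\rho I+Q^*AQ)^{-1}(\bar\lambda-w)$ gives $w=\lambda-\rho\beta$. The pair $(\bar x+Q\beta,\lambda)$ solves \eqref{Eq:Pert} for a perturbation $(0,\beta)+o(\|\beta\|)$, and (c) again follows from \eqref{Eq:Transfer}.
\end{proof}

\noindent
In the three applications of \cite[Sect.~7]{KS}, the operator $A$ is symmetric or monotone, so (c) holds there. In the negative case, no subproblem solver can reach an accuracy better than $\delta\sigma(0,w)/(4\rho)$ from an iterate $(0,w)$ with $w\in\mathcal W$ and $\rho\ge\bar\rho$, because $\sigma(0,w)\le2\|w\|$. This does not contradict \cite[Thm.~6.4]{KS}, where the existence of the iterates is a hypothesis.

\section{Application to Pointwise Constraints}\label{Sec:L2}

The cone in Lemma~\ref{Lem:Cone} is adapted to the operator. We now fix $X:=L^2(0,1)$ and $K:=\{x\in X:x\ge0\}$, and give an explicit example by a different method.

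For $\omega\in(0,1)$ with binary digits $\omega_1,\omega_2,\dots$, let $T_i(\omega):=\sum_{j\ge1}\omega_{3j-2+i}\,2^{-j}$ for $i=0,1,2$. Up to null sets, $(T_0,T_1,T_2)$ is a measure-preserving bijection from $(0,1)$ onto $(0,1)^3$. Define
\begin{equation}\label{Eq:Example}
    Nx:=19\,(x\circ T_1+x\circ T_2),\qquad A:=I+N,\qquad \bar\alpha:=-\log T_0\in K.
\end{equation}
Since $N$ maps $K$ into $K$, we have $(Ax,x)\ge\|x\|^2$ on $K$. Moreover, $\alpha\in Ax+\Nor_K(x)$ is equivalent to $x=(\alpha-Nx)^+$.

With the coefficient $1$ in place of $19$, this recursion and its exponentially distributed right-hand side appear in the study of independent sets in \cite{GNS}. The argument below is a quantitative form of non-endogeny in the sense of \cite{AB}. A related obstruction for Bayesian games is found in \cite{ST}.

\begin{lem}\label{Lem:L2}
    Every $x\in K$ satisfies $\|x-(\bar\alpha-Nx)^+\|\ge1/19000$.
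\end{lem}
\begin{proof}
    Assume the contrary. Put $z:=e^{-19x}$, $z_i:=z\circ T_i$, and
    \[
        \hat z:=e^{-19(\bar\alpha-Nx)^+}=\min\bigl\{1,(T_0/(z_1z_2))^{19}\bigr\}.
    \]
    Then $0<z\le1$ and $\|z-\hat z\|<10^{-3}$. Let $\Pi$ be the orthogonal projection which integrates out the coordinate $T_0$. Direct integration gives
    \begin{equation}\label{Eq:Average}
        \Pi\hat z=1-0.95\,z_1z_2.
    \end{equation}
    With $m:=\int z$, this implies $m+0.95\,m^2<1.001$ and hence $m<0.63$. The function $\hat z$ equals one on the set $\{T_0\ge z_1z_2\}$, whose measure is $1-m^2>0.603$. Therefore
    \[
        b:=\|z\|^2>(\sqrt{0.603}-10^{-3})^2>0.6.
    \]

    Let $\mathcal V_n$ be the space of functions which depend only on the first $n$ binary digits, and let $\Delta_n:=\dist(z,\mathcal V_n)$. Then $\Delta_n\to0$, while $\Delta_0^2=b-m^2>0.2$. The projection $\Pi$ maps $\mathcal V_{3n+1}$ into the space $\mathcal V_n\otimes\mathcal V_n$ of functions of the first $n$ digits of $T_1$ and $T_2$. This space contains the constants. The function $z_1z_2$ has squared norm $b^2$, and its projection onto $\mathcal V_n\otimes\mathcal V_n$ has squared norm $(b-\Delta_n^2)^2$. Hence \eqref{Eq:Average} yields
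    \[
        \Delta_{3n+1}\ge\dist(\Pi\hat z,\mathcal V_n\otimes\mathcal V_n)-10^{-3}
        =0.95\sqrt{b^2-(b-\Delta_n^2)^2}-10^{-3}.
    \]
    If $\Delta_n\ge0.2$, then $0\le b-\Delta_n^2\le b-0.04$. The radicand is then at least $0.08\,b-0.0016>0.0464$, so $\Delta_{3n+1}>0.203$. By induction, $\Delta_n\ge0.2$ for $n=0,1,4,13,\dots$, which contradicts $\Delta_n\to0$.
\end{proof}

\begin{thm}\label{Thm:L2}
    Let $K$ be the nonnegative cone in $X=L^2(0,1)$.
    \begin{enumerate}[label=\textnormal{(\alph*)}]
        \item The strongly copositive operator $A$ from \eqref{Eq:Example} satisfies $\dist(\bar\alpha,\Ran(A,K))\ge1/19000$.
        \item There is a linear operator $A'$ with $A'x\ge x$ for all $x\in K$ such that $\Ran(A',K)$ is nowhere dense. The corresponding problem \eqref{Eq:LCP} has a regular KKT point, but \eqref{Eq:Pert} is unsolvable for an open and dense set of perturbations.
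    \end{enumerate}
\end{thm}
\begin{proof}
    If $x=(\alpha-Nx)^+$, then $\|x-(\bar\alpha-Nx)^+\|\le\|\alpha-\bar\alpha\|$. Thus (a) follows from Lemma~\ref{Lem:L2}.

    For (b), split $(0,1)$ into countably many intervals. This identifies $X$, with its norm and order, with the $\ell^2$-sum of countably many copies of itself. Let $A'$ act as $A$ on each copy. Given $\alpha=(\alpha_j)$ and $t>0$, replace one component $\alpha_j$ by $t\bar\alpha$. By (a) and homogeneity, the resulting point lies outside $\cl\Ran(A',K)$. Its distance to $\alpha$ is at most $\|\alpha_j\|+t\|\bar\alpha\|$, which is arbitrarily small for large $j$ and small $t$. Hence $\Ran(A',K)$ is nowhere dense, and the last assertion follows from \eqref{Eq:SolLCP}.
\end{proof}

\noindent
Every Galerkin discretization of these problems by step functions has a strictly copositive matrix, and is therefore solvable for all right-hand sides \cite{CPS}. Thus the discrete problems can all be solved exactly, while the residuals of their solutions in $L^2$ stay bounded away from zero.

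The lower bound for the ALM also occurs under pointwise constraints, even for multiplier estimates of the correct sign.

\begin{exm}
    With $A$ from \eqref{Eq:Example}, let $\tilde A(x_1,x_2):=(Ax_1-x_2,\,x_2)$ and $\tilde K:=K\times K$. Then $(\tilde Ax,x)\ge\frac12\|x\|^2$ on $\tilde K$. If $(\alpha_1,\alpha_2)\in\tilde Ax+\Nor_{\tilde K}(x)$, then $x_2=\alpha_2^+$ and $\alpha_1+\alpha_2^+\in\Ran(A,K)$. Since $\|\alpha_2^+\|\le\|\alpha_2+\bar\alpha\|$, Theorem~\ref{Thm:L2}(a) gives
    \[
        \|\alpha_1-\bar\alpha\|+\|\alpha_2+\bar\alpha\|\ge1/19000.
    \]
    Hence Lemma~\ref{Lem:Lower} applies to $w_0:=(0,-\bar\alpha)\in\tilde K^\circ$, for which $\tilde Aw_0=(\bar\alpha,-\bar\alpha)$.
\end{exm}

\section{Final Remarks}\label{Sec:Final}

We have determined the operators $D_x\Lag(\bar x,\bar\lambda)$ for which SOSC and SRC guarantee, for arbitrary constraints, that the perturbed KKT system and the ALM subproblems are solvable up to errors of higher order. Apart from the negative semidefinite case, these are exactly the operators covered by Ekeland's principle or by the theorem of Brezis. For any other operator, an existence result has to use further information about the problem.

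We leave two questions open. The first is the corresponding classification for exact solvability with nonlinear data. The second concerns pointwise constraints: the operator in Section~\ref{Sec:L2} has a noncompact skew-symmetric part, and we do not know whether Theorem~\ref{Thm:L2}(a) has an analogue for a compact perturbation of a symmetric operator.

\end{document}
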